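# Rare coherent oscillations in random master equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex eigenvalue $\lambda$ of a transition-rate matrix describes a damped oscillation with quality factor $|\mathrm{Im}\,\lambda|/|\mathrm{Re}\,\lambda|$. For $N$ states connected by independent exponential rates of unit mean, all quality factors are typically $O(N^{-1/2})$. We determine how unlikely such a system is to oscillate coherently. For bounded $Q$ with $Q\sqrt N\to\infty$, the probability that some mode has quality factor at least $Q$ is $\exp[-(1+o(1))N\Phi(Q)]$, with an explicit function $\Phi$. For fixed $Q$, this event is typically realized by a single directed ring of large rates. The ring has three states for small $Q$ and gains one state at each of infinitely many thresholds, where $\Phi$ has kinks. If the mode must also be slow, $|\lambda|\le N^\gamma$ with $0\le\gamma<1$, the probability drops to $N^{-cN+o(N)}$. Here $c$ is a step function of $Q$, which we determine away from its jumps. For rates uniform on $[0,2]$, a law of this second type holds with no restriction on $|\lambda|$.

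## I. INTRODUCTION

Chemical clocks, enzymatic cycles, and many other stochastic oscillators are modeled by a master equation

$$\dot{\mathbf P}=A\mathbf P \tag{1}$$

for the occupation probabilities of $N$ states. The component $A_{ij}\ge0$, $i\neq j$, is the rate of transitions from $j$ to $i$, and every column of $A$ sums to zero. In such models the rates are arranged so as to produce a rhythm. This paper asks how often a rhythm appears when the rates are drawn at random, and what the system then looks like.

### A. Coherence of eigenmodes

Every nonzero eigenvalue $\lambda$ of $A$ has a negative real part. We define

$$q(\lambda)=\frac{|\mathrm{Im}\,\lambda|}{|\mathrm{Re}\,\lambda|},\qquad Q_{\max}=\max_{\lambda\ne0}q(\lambda). \tag{2}$$

A mode with *quality factor* $q$ completes $q/2\pi$ periods per decay time. Dmitriev and Dynkin [1] proved that every eigenvalue of a rate matrix with $n\ge2$ states satisfies

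$$|\mathrm{Im}\,\lambda|\le\cot(\pi/n)\,|\mathrm{Re}\,\lambda|. \tag{3}$$

Equality is attained by a directed ring with equal rates. Later refinements take into account the longest cycle of the network [2], the thermodynamic driving [3–5], or a cap on the rates of a ring [6]. These results say what is possible for a rate matrix, but not what is probable.

### B. Oscillations in random rate matrices

Timm [7] introduced the exponential general rate-matrix ensemble (EGRE), in which the off-diagonal components of $A$ are independent exponential variables with a common mean. We set this mean to unity. He found that the nonzero eigenvalues cluster around $-N$ with a spread of order $\sqrt N$, and concluded that oscillations will be hard to see for large $N$.

Bordenave, Caputo, and Chafaï [8] proved that the rescaled eigenvalue density has a limit that does not depend on the distribution of rates, given a finite, nonzero variance. Their bounds on the spectrum imply $Q_{\max}\le(2+o(1))/\sqrt N$ almost surely for the EGRE. Sparse and partially symmetric versions of the ensemble have been studied since [9,10]. To our knowledge, the probability of a coherent mode has not been considered.

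Large deviations of extreme eigenvalues are known for other non-hermitian ensembles, namely those with independent Gaussian or subgaussian entries [11,12]. Closest in method is the work of Bordenave and Caputo [13] and Augeri [14] on hermitian matrices with heavier tails. There, deviations are produced by a sparse set of large entries. We borrow their separation of large from small entries. It is also known that short directed rings produce outliers in sparse random graphs [15].

Our problem has two additional features. The event concerns the argument of an eigenvalue rather than its size. Moreover, conservation of probability makes every large rate contribute to the damping, which a joint decrease of many small rates can offset. The resulting optimization over all networks turns out to be exactly solvable.

Section II gives the tail of $Q_{\max}$ and the structure of the oscillating matrices. Section III treats slow modes and uniformly distributed rates. Section IV contains our conclusions, and three appendices complete the proofs.

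## II. COHERENT MODES IN THE EGRE

### A. Tail of the quality factor

Consider $k\ge3$ states with unit exit rates. Suppose that each passes the system on to the next one around a ring with probability $p$, and otherwise loses it to the surroundings. This leaky ring has the eigenvalue $pe^{2\pi i/k}-1$, whose quality factor equals $Q$ if $p$ is

$$p_k(Q)=\frac{Q}{\sin(2\pi/k)+Q\cos(2\pi/k)} . \tag{4}$$

We have $0<p_k<1$ precisely for $0<Q<\cot(\pi/k)$. In this range we put

$$\Phi_k(Q)=-k\ln[1-p_k(Q)],$$

and we put $\Phi_k=\infty$ for larger $Q$. Finally, let

$$\Phi(Q)=\min_{k\ge3}\Phi_k(Q). \tag{5}$$

**Theorem 1.** *Let $Q=Q(N)$ be bounded, with $Q\sqrt N\to\infty$. For the EGRE,*

$$\ln\mathbb P(Q_{\max}\ge Q)=-(1+o(1))\,N\,\Phi(Q). \tag{6}$$

We show in App. A that there are thresholds $0=Q_2<Q_3<Q_4<\cdots$, tending to infinity, such that $k$ is the unique minimizer in Eq. (5) for $Q_{k-1}<Q<Q_k$. The slope of $\Phi$ jumps downward at every $Q_k$, $k\ge3$. Table I lists the first branches. For example, the probability of $Q_{\max}\ge1/2$ is $16^{-N+o(N)}$. The limiting forms are

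$$\Phi(Q)\sim2\sqrt3\,Q\quad(Q\to0),\qquad \Phi(Q)\sim2\pi Q\ln Q\quad(Q\to\infty). \tag{7}$$

TABLE I. The first three branches of $\Phi$. Thresholds are rounded.

| $k$ | Range of $Q$ | $\Phi(Q)$ |
|---|---|---|
| 3 | $0$ to $0.183$ | $3\ln[(\sqrt3-Q)/(\sqrt3-3Q)]$ |
| 4 | $0.183$ to $0.635$ | $-4\ln(1-Q)$ |
| 5 | $0.635$ to $1.003$ | $-5\ln[1-Q/(\sin72^\circ+Q\cos72^\circ)]$ |

Throughout, we write $\alpha=\arctan Q$ and $\theta_*=\pi/2-\alpha$. Constants may depend on the upper bound for $Q$. For bounded $Q$, the three quantities $Q$, $\sin\alpha$, and $\Phi(Q)$ agree up to constant factors.

### B. An inequality for leaky cycles

Define

$$g(\theta)=-\ln\left[1-\frac{\sin\alpha}{\sin(\alpha+\theta)}\right],\qquad0<\theta<2\theta_*,$$

so that $\Phi_k=k\,g(2\pi/k)$ and $g\ge\sin\alpha$. A cycle that winds around the origin more than once is never optimal. Precisely, App. A shows that

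$$k\,g(2\pi m/k)>\Phi(Q)\quad\text{for integers }m\ge2\text{ with }2\pi m/k<2\theta_* . \tag{8}$$

**Lemma 1.** *Let $w_1,\dots,w_k$ be complex numbers with product $1$, and let $b_1,\dots,b_k\in(0,1)$ satisfy*

$$b_j\,\mathrm{Im}(e^{i\alpha}w_j)\ge\sin\alpha\quad\text{for all }j. \tag{9}$$

*Then $-\sum_j\ln(1-b_j)$ is at least $\Phi(Q)$, and also at least $k\sin\alpha$. If it equals $\Phi(Q)$, then $\Phi_k=\Phi$, and $b_j=p_k$ and $w_j=e^{2\pi i/k}$ for all $j$.*

*Proof.* Write $w_j=|w_j|e^{i\theta_j}$ with $0<\alpha+\theta_j<\pi$. The mean of the $\theta_j$ is $\theta=2\pi m/k$ for an integer $m$. Multiplying the inequalities (9) and using the concavity of $\ln\sin$, we find

$$\Big(\prod_jb_j\Big)^{1/k}\ge\frac{\sin\alpha}{\sin(\alpha+\theta)} .$$

The left side is less than one. Hence $0<\theta<2\theta_*$ and $m\ge1$. The function $F(t)=-\ln(1-e^t)$ is increasing and strictly convex, so

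$$\sum_jF(\ln b_j)\ge k\,g(\theta).$$

The right side equals $\Phi_k$ for $m=1$ and exceeds $\Phi$ for $m\ge2$, by Eq. (8). Equality with $\Phi$ requires $m=1$, equal $\theta_j$, equal $b_j$, and equality in Eq. (9). The $|w_j|$ are then equal, and hence equal to one. ∎

To see how the lemma arises, consider any finite network with exit rates $\rho_u>0$ and internal rates $Z_{uv}\ge0$ from $u$ to $v$. Let $b_u=\sum_vZ_{uv}/\rho_u<1$ be the probability that a jump from $u$ stays inside the network. The eigenvalue equation is

$$(\rho_u+\lambda)y_u=\sum_vZ_{uv}y_v .$$

If $\mathrm{Im}\,\lambda>0$ and $q(\lambda)\ge Q$, then $\mathrm{Im}(e^{i\alpha}\lambda)\ge0$. For $y_u\neq0$, we multiply by $e^{i\alpha}/(\rho_uy_u)$ and take imaginary parts:

$$\sum_v\frac{Z_{uv}}{\rho_u}\,\mathrm{Im}\Big(e^{i\alpha}\frac{y_v}{y_u}\Big)\ge\sin\alpha. \tag{10}$$

Only the jump probabilities remain in this inequality. From each $u$ we now move to a state $v$ that maximizes the imaginary part. This path closes a cycle, on which Eq. (9) holds. Reading off a cycle from an eigenvector is an idea that goes back to Refs. [1,2]. We obtain

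$$\prod_u(1-b_u)\le e^{-\Phi(Q)} . \tag{11}$$

This is a sharp counterpart of Eq. (3) for leaky networks of any size and topology.

### C. Upper bound

Let $W_{uv}=A_{vu}$ be the rate from $u$ to $v\ne u$. We add independent dummy rates $W_{uu}$ with the same distribution, and set

$$\rho_u=\sum_vW_{uv},\qquad D=\mathrm{diag}(\rho_u),\qquad L=A^T=W-D .$$

The dummy rates cancel in $L$. Let $\mathbf 1$ be the vector of ones and $J=\mathbf 1\mathbf 1^T$. The matrices $L$ and $L-J$ both preserve the constant vectors and agree modulo constants. Their spectra therefore coincide, except that the eigenvalue $0$ is moved to $-N$. Up to a multiple of the identity, $L-J$ is the transpose of the shifted matrix $\tilde A=A-\mathbb EA$ of Ref. [7].

With $\tau=\ln^2N$, let $Z_{uv}=W_{uv}$ if $W_{uv}>\tau$ and $Z_{uv}=0$ otherwise. Put $Y=W-Z-J$. Then

$$L-J=Y+Z-D,\qquad\tilde A^T=Y+Z-D+NI. \tag{12}$$

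We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and define

$$|Z|=\sum_{u,v}Z_{uv},\qquad b_u=\frac1{\rho_u}\sum_vZ_{uv},\qquad H=-\sum_{u=1}^N\ln(1-b_u).$$

Let $s=NQ$, so that $s/\sqrt N\to\infty$. The following estimates are proved in App. B.

**Lemma 2.** *For every $C>0$ there are $K,\kappa>0$ such that, for large $N$, the event $\mathcal G$ defined by*

$$\|Y\|\le K(\sqrt N+\tau\sqrt s),\qquad|Z|\le Ks,\qquad\min_{u\ne v}\sum_w\min(W_{uw},W_{vw})\ge\kappa N$$

*has probability at least $1-e^{-Cs}$. Moreover, for $h\ge0$ and any event $\mathcal D$ determined by $\rho_1,\dots,\rho_N$,*

$$\mathbb P(\mathcal G\cap\mathcal D\cap\{H\ge h\})\le\mathbb P(\mathcal D)\,e^{-(1-o(1))Nh+o(s)}. \tag{13}$$

On $\mathcal G$ we have $\|Y\|=o(s)$ and $\rho_u\ge\kappa N$. We now show that, uniformly on $\mathcal G$,

$$Q_{\max}\ge Q\quad\Longrightarrow\quad H\ge(1-o(1))\,\Phi(Q). \tag{14}$$

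We may assume $H\le2\Phi(Q)$. Then all $b_u$ are bounded away from one.

*The damping is of order $N$.* We use Dobrushin's contraction argument. Let $Lx=\lambda x$ with $\lambda\ne0$, so that $x$ is not constant. Choose $u,v$ to maximize $|x_u-x_v|$, and normalize $x_u-x_v=1$. For every $w$, the numbers $\mathrm{Re}(x_u-x_w)$ and $\mathrm{Re}(x_w-x_v)$ are non-negative and sum to one. Therefore

$$-\mathrm{Re}\,\lambda=\sum_w\big[W_{uw}\mathrm{Re}(x_u-x_w)+W_{vw}\mathrm{Re}(x_w-x_v)\big]\ge\kappa N. \tag{15}$$

If $Q_{\max}\ge Q$, we can thus choose an eigenvalue with $q(\lambda)\ge Q$ and $\mathrm{Im}\,\lambda\ge\kappa s$.

*The eigenvector is localized.* Let $(L-J)y=\lambda y$ with $\max_u|y_u|=1$, that is,

$$(\rho_u+\lambda)y_u=(Zy)_u+(Yy)_u. \tag{16}$$

Multiplying by $\bar y_u$, summing, and taking imaginary parts gives

$$\kappa s\|y\|^2\le|Z|+\|Y\|\,\|y\|^2 .$$

Hence $\|y\|^2\le2K/\kappa$ for large $N$, and $(Yy)_u=o(s)$ for all $u$. The steps leading to Eq. (10) now give

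$$\sum_v\frac{Z_{uv}}{\rho_u}\,\mathrm{Im}\Big(e^{i\alpha}\frac{y_v}{y_u}\Big)\ge\Big(1-\frac{\delta_N}{|y_u|}\Big)\sin\alpha \tag{17}$$

whenever $y_u\ne0$. Here $\delta_N\to0$ is deterministic.

*The path avoids small components.* There is a constant $K_1$ with $\sum_ub_u\le KQ/\kappa\le K_1\sin\alpha$. Put $\eta=e^{-2K_1}$ and $\epsilon_N=\delta_N/\eta$, and take $N$ so large that $\epsilon_N\le1/2$.

Start at a state with $|y_u|=1$, and move from each $u$ to a state $v$ that maximizes $\mathrm{Im}(e^{i\alpha}y_v/y_u)$. As long as $|y_u|\ge\eta$, Eq. (17) yields

$$b_u\,\mathrm{Im}(e^{i\alpha}y_v/y_u)\ge(1-\epsilon_N)\sin\alpha . \tag{18}$$

In particular,

$$\frac{|y_v|}{|y_u|}\ge\frac{\sin\alpha}{2b_u}\ge\exp\Big(-\frac{2b_u}{\sin\alpha}\Big).$$

The product of the last factors over any set of distinct states is at least $\eta$. By induction, Eq. (18) holds along the path until it closes a cycle $u_1,\dots,u_k$.

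Lemma 1 applies to the numbers $b_{u_j}/(1-\epsilon_N)$ and $w_j=y_{u_{j+1}}/y_{u_j}$, with indices taken modulo $k$. Since the $b_u$ are bounded away from one, we obtain

$$-\sum_{j=1}^k\ln(1-b_{u_j})\ge(1-O(\epsilon_N))\,\Phi(Q). \tag{19}$$

This proves Eq. (14). Choose $C$ in Lemma 2 so that $CQ\ge2\Phi(Q)$ for all $N$. Equations (13) and (14) then give the upper bound in Theorem 1.

### D. Lower bound

Let $k$ be a minimizer in Eq. (5); it is bounded because $k\sin\alpha\le\Phi$. Put $\theta=2\pi/k$ and $p=(1+\epsilon)p_k$ with a small fixed $\epsilon>0$. Then $p$ is of order $Q$ and bounded away from one.

We impose the conditions

$$p\le W_{j,j+1}/\rho_j\le p+1/N,\qquad j=1,\dots,k, \tag{20}$$

where $k+1$ means $1$. These ratios are independent, and each exceeds $t$ with probability $(1-t)^{N-1}$. The event (20) thus has probability at least $2^{-k}(1-p)^{kN}$.

For exponential rates, this conditioning affects neither the $\rho_j$ nor the relative proportions of the other $N-1$ entries in row $j$. These proportions are uniform on a simplex, with mean squared Euclidean norm $2/N$. The rows $u>k$ are also unaffected, and their part of $W-J$ has expected norm $O(\sqrt N)$; see App. B. With conditional probability at least $1/2$, we therefore have

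$$\|L-J-M_0\|=O(\sqrt N),\qquad M_0=N(p\Pi-I)\oplus\mathrm{diag}(-\rho_u)_{u>k},$$

where $\Pi$ is the $k\times k$ cyclic shift.

The matrix $M_0$ is normal. Its eigenvalue $\lambda_*=N(pe^{i\theta}-1)$ is separated from the real axis and from its other eigenvalues by a distance of order $s\gg\sqrt N$. A perturbation moves the spectrum of a normal matrix by at most its norm. Switching the perturbation on continuously, we find an eigenvalue $\lambda=\lambda_*+O(\sqrt N)$ of $L-J$, and thus of $A$.

Now $q(\lambda)=(1+o(1))\,q(\lambda_*)$, and

$$\frac1{q(\lambda_*)}=\frac1Q-\frac{\epsilon}{p\sin\theta}\le\frac{1-c\,\epsilon}{Q}$$

for a constant $c>0$. Hence $q(\lambda)\ge Q$ for large $N$, and

$$\mathbb P(Q_{\max}\ge Q)\ge2^{-k-1}e^{-(1+O(\epsilon))N\Phi(Q)} .$$

Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

### E. Structure of the oscillating matrices

The ring just constructed is also the typical cause of a coherent mode. For distinct states $u_1,\dots,u_k$, let $\Pi(u_1,\dots,u_k)$ be the $N\times N$ matrix with ones at the positions $(u_j,u_{j+1})$, $j$ modulo $k$, and zeros elsewhere.

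**Theorem 2.** *Fix $Q>0$ and $\epsilon>0$, and condition the EGRE on $Q_{\max}\ge Q$. With probability tending to one, there are a minimizer $k$ in Eq. (5) and distinct states $u_1,\dots,u_k$ such that*

$$\big\|\tilde A^T-Np_k(Q)\,\Pi(u_1,\dots,u_k)\big\|\le\epsilon N. \tag{21}$$

Since $\Pi$ is normal, $k$ eigenvalues of $A$ then lie within $o(N)$ of the vertices $-N+Np_ke^{2\pi ij/k}$ of a regular polygon. All other nonzero eigenvalues are $-N+o(N)$. All exit rates keep their typical value $N+o(N)$. Each ring state thus compensates for its one large rate by reducing the sum of the others by the factor $1-p_k$.

*Proof.* Fix $\delta>0$. The event $\mathcal D=\{\max_u|\rho_u/N-1|>\delta\}$ has exponentially small probability. By Theorem 1, Lemma 2, and Eq. (14), the conditional probabilities of $\mathcal G^c$, of $\mathcal D$, and of $\{H\ge\Phi+\delta\}$ all tend to zero.

It therefore suffices to consider a sequence of matrices in $\mathcal G$ with $Q_{\max}\ge Q$, $H\le\Phi+o(1)$, and $\max_u|\rho_u-N|=o(N)$. We show that the left side of Eq. (21) is $o(N)$ along a subsequence.

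Take the cycle found in Sec. II C. Its length is bounded, by the bound $k\sin\alpha$ in Lemma 1. Also, $\eta\le|w_j|\le1/\eta$, and the $b_{u_j}$ are bounded away from zero and one. Along a subsequence, $k$ is constant and all these numbers converge. The limits give equality in Lemma 1. Thus $k$ is a minimizer, $b_{u_j}\to p_k$, and $w_j\to e^{i\theta}$ with $\theta=2\pi/k$.

By Eq. (19), the sum of $b_v$ over all states outside the cycle tends to zero. Equation (16) and $\mathrm{Im}\,\lambda\ge\kappa s$ then give $y_v\to0$ uniformly outside the cycle.

Now consider Eq. (17) for $u=u_j$. The imaginary parts tend to zero outside the cycle, and to $\sin(\alpha+l\theta)$ for $v=u_{j+l}$. We claim that

$$\sin(\alpha+l\theta)<\sin(\alpha+\theta)\quad\text{for }0\le l<k,\ l\ne1.$$

Otherwise $\sin(\alpha+l\theta)>\sin\alpha$, so that $0<l\theta<2\theta_*$ and $l\ge2$. We would also have $k\,g(l\theta)\le k\,g(\theta)=\Phi$, contradicting Eq. (8).

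The right side of Eq. (17) tends to $\sin\alpha=p_k\sin(\alpha+\theta)$, and the weights on the left sum to $p_k+o(1)$. All but $o(1)$ of this weight must therefore lie on $v=u_{j+1}$. It follows that $\|Z-Np_k\Pi\|=o(N)$, and Eq. (12) completes the proof. ∎

## III. SLOW COHERENT MODES

The oscillations of Sec. II decay in a time of order $1/N$. We now ask for slower ones. Their probability is governed by the number of states that Eq. (3) requires.

**Theorem 3.** *Fix an integer $n\ge3$ and a number $Q$ with $\cot[\pi/(n-1)]<Q<\cot(\pi/n)$.*

*(a) For the EGRE and fixed $0\le\gamma<1$,*

$$\lim_{N\to\infty}\frac{\ln\mathbb P\big(\text{some }\lambda\ne0\text{ has }q(\lambda)\ge Q,\ |\lambda|\le N^\gamma\big)}{N\ln N}=-\min\{n-1,\;n(1-\gamma)\}. \tag{22}$$

*(b) If the rates are instead independent and uniform on $[0,2]$, then*

$$\lim_{N\to\infty}\frac{\ln\mathbb P(Q_{\max}\ge Q)}{N\ln N}=-(n-1). \tag{23}$$

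Two mechanisms compete in Eq. (22). One is a ring of $n$ states with exit rates of order $N^\gamma$. The other uses only $n-1$ states, with exit rates of order one. All remaining states then act together as the $n$th member of the ring. The second mechanism is the more probable one for $\gamma<1/n$. Both are constructed in App. C, which proves the lower bounds. Here we prove the upper bounds.

### A. Counting slow states

The argument in this subsection applies to both distributions of rates. Put $\Lambda=\ln^3N$. By App. B, we may assume

$$\|Y\|\le\Lambda\sqrt N,\qquad|Z|\le\Lambda N, \tag{24}$$

since this fails with probability at most $e^{-cN\ln^2N}$.

Let $Lx=\lambda x$ with $|\lambda|\le N/2$ and $\max_u|x_u|=1$. Write $x=a\mathbf 1+x^\perp$, where $a$ is the mean of the components. With $X=Y+Z$ we have $\tilde A^T=X-\mathrm{diag}(X\mathbf 1)$, so Eq. (24) gives

$$\|\tilde A^Tx\|\le4\Lambda N,\qquad\|\tilde A\mathbf 1\|\le4\Lambda N .$$

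On the other hand,

$$\tilde A^Tx^\perp=\tilde A^Tx=(N+\lambda)x^\perp+\lambda a\mathbf 1 .$$

Projecting this identity onto the complement of $\mathbf 1$, and then onto $\mathbf 1$, we find

$$\|x^\perp\|\le8\Lambda,\qquad|\lambda a|\le32\Lambda^2. \tag{25}$$

Fix $\epsilon>0$ with $\gamma+2\epsilon<1$. Call a state $u$ *$\beta$-slow* if at most $\epsilon N$ of the rates $W_{uv}$ exceed $N^{\beta-1}$. For fixed $\ell$ and $\beta<1$, the probability of having at least $\ell$ such states is at most

$$\big(N\,2^N\,N^{-(1-\beta)(1-\epsilon)N}\big)^\ell. \tag{26}$$

We claim that for large $N$, an eigenvalue with $q(\lambda)\ge Q$ has the following consequences:

(i) If $|\lambda|\le N^\epsilon$, at least $n-1$ states are $\beta$-slow with $\beta=2\epsilon$.

(ii) If $N^\epsilon<|\lambda|\le N^\gamma$, at least $n$ states are $\beta$-slow with $\beta=\gamma+\epsilon$.

Together with Eq. (26) and $\epsilon\to0$, the claim gives the upper bound in Eq. (22).

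Suppose that (i) or (ii) fails along a sequence $N\to\infty$. In both cases $|\lambda|\le N^{\beta-\epsilon}$. Let $\mathcal K_N$ be the convex hull of the components $x_u$ in the complex plane. For a direction $|\zeta|=1$, let $u$ maximize $\mathrm{Re}(\zeta x_u)$. The eigenvalue equation gives

$$\sum_vW_{uv}\,\mathrm{Re}[\zeta(x_u-x_v)]\le|\lambda|,$$

and all terms are non-negative. If $u$ is not slow, we keep only the more than $\epsilon N$ terms with $W_{uv}>N^{\beta-1}$. Averaging over them and using Eq. (25), we obtain

$$\mathrm{Re}[\zeta(x_u-a)]\le\frac{N^{-\epsilon}}{\epsilon}+\frac{8\Lambda}{\sqrt{\epsilon N}}=o(1).$$

Thus $\mathcal K_N$ is within distance $o(1)$ of the convex hull of $a$ and the slow components. In case (i), these are at most $n-1$ points. In case (ii), they are at most $n-1$ points besides $a$, and $a\to0$ by Eq. (25).

Pass to a subsequence along which these points converge and $\lambda/|\lambda|\to\nu$. Then $\mathcal K_N$ tends to a convex polygon $\mathcal K\ne\{0\}$. We have $|\nu|=1$ and $|\mathrm{Im}\,\nu|\ge Q|\mathrm{Re}\,\nu|$, so $\nu$ is not real.

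Since $e^{tL}$ is a stochastic matrix, $e^{t\lambda}\mathcal K_N\subset\mathcal K_N$ for $t\ge0$. Hence $e^{t\nu}\mathcal K\subset\mathcal K$. The orbit of a nonzero point winds around the origin, so the origin is an interior point of $\mathcal K$. In both cases, $\mathcal K$ therefore has at most $n-1$ vertices $z_i$.

By invariance, $\nu z_i$ is a non-negative combination of the vectors $z_l-z_i$. This says that $\nu$ is an eigenvalue of a rate matrix with at most $n-1$ states. Equation (3) then contradicts $Q>\cot[\pi/(n-1)]$, and the claim is proved.

### B. Uniformly distributed rates

For uniform rates we have $Z=0$ for large $N$, and $|Y_{uv}|\le1$. We show that Eq. (24) forces every coherent mode to be slow.

Let $(Y-D)y=\lambda y$ with $\|y\|=1$ and $q(\lambda)\ge Q$. Then

$$|\lambda|\sin\alpha\le|\mathrm{Im}\,\lambda|\le|y^\dagger Yy|\le\Lambda\sqrt N .$$

Since $\rho_u-N=(Y\mathbf 1)_u$, the set $S=\{u:\rho_u<N/2\}$ has at most $4\Lambda^2$ elements. For $u\notin S$ we have $|\rho_u+\lambda|\ge N/4$. By Eq. (16), the part of $y$ outside $S$ has norm at most $4\Lambda/\sqrt N$. The block of $Y$ on $S$ has norm at most $|S|$, and therefore

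$$|y^\dagger Yy|\le|S|+2\|Y\|\,\frac{4\Lambda}{\sqrt N}\le12\Lambda^2 .$$

Thus only case (i) of Sec. III A can occur, which gives the upper bound in Eq. (23).

## IV. CONCLUSIONS

A master equation drawn from the EGRE has a mode of fixed quality factor $Q$ or more with probability $e^{-N\Phi(Q)+o(N)}$. The least improbable oscillator is a uniform, leaky ring. Its length grows from three in unit steps as $Q$ increases, and each step produces a kink in $\Phi$. Behind this result is the deterministic inequality (11), which limits the leakage that any oscillating network can tolerate.

Slow coherent modes are much rarer. Away from the values $Q=\cot(\pi/n)$, the logarithm of their probability is fixed, to leading order, by the Dmitriev–Dynkin count of states. For uniform rates, this count governs the probability of any coherent mode. The distribution of rates, which drops out of the limiting eigenvalue density, thus determines even the scale of these large deviations.

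We have not determined the tail for $Q$ of order $N^{-1/2}$, or the exponents of Theorem 3 at $Q=\cot(\pi/n)$. In addition, the ring of Theorem 2 has a real eigenvalue near $-N(1-p_k)$ that outlives its oscillation. The probability that the slowest mode of the EGRE is itself coherent remains open.

## APPENDIX A: PROPERTIES OF THE RATE FUNCTION

*Multiple windings.* We prove Eq. (8). The form

$$g(\theta)=-\ln\left[1-\frac{\cos\theta_*}{\cos(\theta-\theta_*)}\right]$$

shows that $g$ increases strictly with $|\theta-\theta_*|$. Let $x=2\pi/\theta_*>4$, $k'=\lceil x\rceil<5x/4$, and $\theta'=2\pi/k'$. Then $|\theta'-\theta_*|<\theta_*/5$ and $\Phi\le k'g(\theta')$.

Let $\theta=2\pi m/k<2\theta_*$ with $m\ge2$. Then $k\ge4\pi/\theta>x$, so $k\ge k'$. If $\theta\ge6\theta_*/5$, we have $g(\theta)>g(\theta')$ and are done.

Otherwise $k>5x/3>4k'/3$, and it suffices to show $g(\theta')\le\frac43g(\theta_*)$. Put $a=\cos\theta_*$ and $c=\cos(\theta_*/5)>0.95$. Since $1-a\ge4\theta_*^2/\pi^2$, we have

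$$\frac1c-1\le\frac{\theta_*^2}{47}\le\frac{1-a}3 .$$

Consequently,

$$e^{-g(\theta')}\ge1-\frac ac\ge(1-a)\Big(1-\frac a3\Big)\ge(1-a)^{4/3}=e^{-4g(\theta_*)/3}.$$

*Thresholds.* The function $g(\theta)=F(\ln\sin\alpha-\ln\sin(\alpha+\theta))$ is strictly convex, and hence so is $x\mapsto x\,g(2\pi/x)$. Thus $\Phi_k$ is strictly convex in $k$ wherever it is finite. Differentiating Eq. (4) gives

$$\frac{d\Phi_k}{dQ}=\frac4{Q^2}\,\frac{\sin(2\pi/k)}{k}\,\Big(k\sinh\frac{\Phi_k}{2k}\Big)^2 .$$

At a fixed value of $\Phi_k$, the last two factors decrease strictly with the integer $k\ge3$. So $\Phi_k-\Phi_{k+1}$ has a positive derivative at each of its positive zeros.

This difference is negative for small $Q$, where $\Phi_k\sim kQ/\sin(2\pi/k)$. It tends to $+\infty$ as $Q\to\cot(\pi/k)$. It therefore has exactly one positive zero $Q_k$. Strict convexity gives $\Phi_{k+1}(Q_k)<\Phi_{k+2}(Q_k)$, so $Q_k<Q_{k+1}$. This proves the statements on the minimizer and the kinks. Since $\Phi_k\ge k\sin\alpha$, a minimizer exists for every $Q$, which forces $Q_k\to\infty$.

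*Limiting forms.* For small $Q$ we have $\Phi=\Phi_3\sim2\sqrt3\,Q$. For large $Q$, a finite $\Phi_k$ requires $k>\pi Q$, while $g\ge-\ln(1-\sin\alpha)\ge\ln(2Q^2)$. Conversely, for $k=\lceil(1+\epsilon)\pi Q\rceil$ with fixed $\epsilon>0$, Eq. (4) shows that $1-p_k$ is of order $Q^{-2}$. These two bounds prove the second part of Eq. (7).

## APPENDIX B: PROBABILITY ESTIMATES

We use two published results.

1. A matrix with at most $N$ rows and columns and independent centered entries with bounded fourth moments has expected norm $O(\sqrt N)$ [16].
2. A convex, 1-Lipschitz function $f$ of independent variables taking values in an interval of length $\tau$ satisfies $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2\tau^2}$ [17, Theorem 6.10].

The entries of $Y$ lie in $[-1,\tau-1]$, and $\|\mathbb EY\|\le N(\tau+1)e^{-\tau}\to0$. Furthermore, $\mathbb Ee^{Z_{uv}/2}\le1+2e^{-\tau/2}$ and $N^2e^{-\tau/2}\to0$. For large $N$ and both distributions of rates, we therefore have

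$$\mathbb P(\|Y\|>C_0\sqrt N+t)\le e^{-t^2/2\tau^2},\qquad\mathbb P(|Z|>t)\le2e^{-t/2},$$

with a constant $C_0$. These bounds give Eq. (24) and control the first two conditions in $\mathcal G$.

For the third condition, note that $2\sum_w\min(W_{uw},W_{vw})$ is a sum of $N$ independent unit exponentials. The condition thus fails with probability at most $N^2(2e\kappa)^N$. Taking $K$ large and $\kappa$ small proves the first part of Lemma 2.

On $\mathcal G$, the set $E$ of nonzero entries of $Z$ has at most $M=\lfloor Ks/\tau\rfloor$ elements. There are at most $(N^2+1)^M=e^{o(s)}$ such sets. For a *fixed* set $E$ with $m_u$ elements in row $u$, let

$$\xi_u=\frac1{\rho_u}\sum_{v:(u,v)\notin E}W_{uv},\qquad H_E=-\sum_u\ln\xi_u .$$

The $\xi_u$ are independent of each other and of all exit rates. They have beta distributions with parameters $(N-m_u,m_u)$, with $\xi_u=1$ if $m_u=0$. For $t=N-M-1$,

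$$\mathbb E\,\xi_u^{-t}=\prod_{j=1}^{m_u}\frac{N-j}{N-j-t}\le N^{m_u}.$$

Hence $\mathbb P(\mathcal D\cap\{H_E\ge h\})\le\mathbb P(\mathcal D)\,N^Me^{-th}$. On $\mathcal G$, the variable $H$ equals one of the $H_E$. Summing over $E$ proves Eq. (13).

## APPENDIX C: CONSTRUCTION OF SLOW OSCILLATORS

Let $B$ be the matrix, with zero row sums, of one of the following networks on the states $0,1,\dots,\ell$. Each comes with a scale $r$.

(I) For either distribution of rates, take $\ell=n-1$ and $r=1/3$. All $n$ states form a directed ring with unit rates.

(II) For the EGRE, take $\ell=n$ and $r=N^\gamma/3$. The states $1,\dots,n$ form such a ring, and state $0$ is isolated.

In both cases $B$ has the eigenvalue $\nu=e^{2\pi i/n}-1$, with $q(\nu)=\cot(\pi/n)>Q$. Choose a closed disk $\Delta$ around $\nu$ that contains no other eigenvalue of $B$, and on which $q>Q$ and $0<|z|<3$.

The set $V=\{\ell+1,\dots,N\}$ will play the role of state $0$. For distinct $i,j\le\ell$ and $v,w\in V$, define target rates

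$$W^0_{ij}=rB_{ij},\qquad W^0_{iv}=rB_{i0}/|V|,\qquad W^0_{vj}=rB_{0j},\qquad W^0_{vw}=W_{vw}.$$

Let $L^0$ be the corresponding matrix with zero row sums. On vectors that are constant on $V$, it acts as $rB$.

Fix a small $\epsilon>0$ and impose three conditions:

1. In the first $\ell$ rows, every off-diagonal rate exceeds its target by an amount in $[0,\epsilon r/N]$.
2. Every rate $W_{vj}$ exceeds its target by an amount in $[0,\epsilon]$.
3. For all $v,v'\in V$, we have $\sum_{w\in V}W_{vw}\le2N$ and $\sum_{w\in V}\min(W_{vw},W_{v'w})\ge N/4$.

The third condition is independent of the others and holds with probability tending to one. The joint density of the rates in the first two conditions is at least $e^{-O(N)}$ on the prescribed box. The whole event thus has probability at least

$$(r/N)^{\ell N}e^{-O(N)}. \tag{C1}$$

On this event $\|L-L^0\|_\infty\le6\ell\epsilon r$, where $\|\cdot\|_\infty$ denotes the maximum norm and the associated operator norm.

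We next bound the resolvent of $L^0$ for $z$ on the boundary of $r\Delta$. Let $(L^0-z)f=h$, and choose $v,v'\in V$ to maximize $d=|f_v-f_{v'}|$. Subtract the rows $v$ and $v'$ and argue as in Eq. (15). The rates leaving $V$ are the same in both rows and contribute with the favorable sign. We obtain

$$(N/4-|z|)\,d\le2\|h\|_\infty .$$

Since $|z|=o(N)$, this gives $d\le16\|h\|_\infty/N$ for large $N$.

Let $f^0$ be the vector $f$ with all components in $V$ replaced by $f_v$. Since $\|L^0-z\|_\infty\le5N$, we have $\|(L^0-z)f^0\|_\infty\le81\|h\|_\infty$. The vector $f^0$ is constant on $V$, so inverting $rB-z$ gives $\|f^0\|_\infty=O(\|h\|_\infty/r)$. Together with $\|f-f^0\|_\infty\le d$, this yields

$$\|(L^0-z)^{-1}\|_\infty\le C_1/r,$$

where $C_1$ depends only on $B$ and $\Delta$.

Choose $\epsilon<1/(6\ell C_1)$. Then no matrix on the segment from $L^0$ to $L$ has an eigenvalue on the boundary of $r\Delta$. Since $L^0$ has the eigenvalue $r\nu$ inside this disk, $L$ has an eigenvalue $\lambda$ inside it as well. This eigenvalue satisfies $q(\lambda)>Q$ and $0<|\lambda|<3r\le N^\gamma$.

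Equation (C1) gives the exponent $n-1$ in case (I) and $n(1-\gamma)$ in case (II). This completes the proof of Theorem 3. ∎
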